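\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Note on the Exact Rate of Incomplete Learning\\ in Discounted Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent who plays a Bernoulli bandit optimally with discount factor $\gamma<1$ may settle forever on an inferior arm. This note determines how quickly this failure disappears as $\gamma\to1$. For independent priors with continuous positive densities, its probability is asymptotic to a constant times $\sqrt{1-\gamma}$. The expected long-run loss per period is asymptotic to a constant times $(1-\gamma)\log\frac1{1-\gamma}$. Both constants are identified, and the second is $1/3$ for two arms with uniform priors. When the two largest means are fixed at $\theta_1>\theta_2$, the probability is of exact order $[(1-\gamma)\log\frac1{1-\gamma}]^{\alpha}$, where $\alpha=\log(1-\theta_1)/\log(1-\theta_2)$.
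\end{abstract}

\section{Introduction and Related Work}
Whether a good bandit policy eventually finds the best arm depends on how future rewards are weighed. Without discounting, efficient policies sample every arm infinitely often and learn all the means \citep{lai1985}. With discounting, the Gittins index policy is optimal \citep{gittins1974}, and it stops experimenting in finite time. \citet{rothschild1974} showed, for Bernoulli arms, that an optimizing agent has a positive probability of playing an inferior arm forever. This phenomenon, called incomplete learning, was extended to other models by \citet{banks1992} and \citet{brezzi2000}, and it is still being studied \citep{kaji2026}.

These theorems show that a probability is positive, but they do not give its size. The size matters whenever a discount factor near one is used as a stand-in for a long horizon, since it tells us how patient the agent must be before its final choice can be trusted. This note answers that question in the Bernoulli model with any fixed number of independent arms. It gives sharp asymptotics for the probability of settling on an inferior arm and for the resulting loss. It also gives the exact order of that probability at fixed means.

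The closest quantitative results concern regret. Under regularity conditions, the discounted Bayes regret of the Gittins policy is of order $\log^2\frac1{1-\gamma}$ \citep{chang1987,lai1987,brezzi2002}. Recently, \citet{fudenberg2026} proved in a general model that the normalized discounted regret of an optimal agent vanishes uniformly over the parameter. Discounted regret is governed by roughly the first $1/(1-\gamma)$ periods, and it mixes the cost of experimenting with the cost of a wrong final choice. Even if the $\log^2$ bound is extrapolated to the infinite future, it gives only $O((1-\gamma)\log^2\frac1{1-\gamma})$ for the loss and $O(\sqrt{1-\gamma}\log\frac1{1-\gamma})$ for the probability. Each is too large by a logarithmic factor. I know of no earlier matching upper and lower bounds for either quantity.

Other related work approximates the index itself. \citet{kelly1981} treats Bernoulli arms and \citet{russo2019} treats Gaussian arms, both at a fixed posterior as $\gamma\to1$. \citet{chang1987} expand the index of a Brownian arm; see also \citep{yao2006}. \citet{lattimore2016} bounds a finite-horizon Gaussian index, and the chance that it drops below the true mean, in order to control regret. The exponent $\alpha$ in Theorem~\ref{thm: fixed} is a ratio of divergences that \citet{fan2025} found in the regret tail of undiscounted upper confidence bound algorithms. The present note differs from these works in its object, the arm played in the infinite future. That arm depends on the lowest value each index ever takes, so the index must be controlled along its entire path.

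\section{Formulation and Main Results}
There are $K\ge2$ arms. Given its mean $\theta_i$, arm $i$ produces independent Bernoulli$(\theta_i)$ rewards. The means are independent, and $\theta_i$ has a density $f_i$ that is continuous and strictly positive on $[0,1]$, with CDF $F_i$. We write $\Prob$ for probability under the prior and $\Prob_\theta$ for probability given the means. The agent maximizes the expected sum of rewards discounted by $\gamma\in(0,1)$.

To define the index, consider a single arm and let $\Pi_n$ be the posterior distribution of its mean after $n$ plays. A \emph{rule} is a stopping time $\tau\in\{1,2,\ldots,\infty\}$ for the arm's subsequent rewards $X_1,X_2,\ldots$. Its discounted duration at mean $u$, and the Gittins index, are
\begin{equation}\label{eq: index}
U_\tau(u)=\E_u\sum_{k=0}^{\tau-1}\gamma^k,
\qquad
G_n=\sup_\tau\frac{\int u\,U_\tau(u)\,\Pi_n(du)}{\int U_\tau(u)\,\Pi_n(du)}.
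\end{equation}
The agent always plays an arm with the largest current index, breaking ties in any way. This is optimal \citep{gittins1974,weber1992}. Let $I$ be an arm that is played infinitely often. There is almost surely only one \citep{brezzi2000}, although the proofs below apply to any choice.

Two quantities enter the result. The first describes near-ties for first place:
\[
\rho(u)=\sum_{i<j}f_i(u)f_j(u)\prod_{k\ne i,j}F_k(u).
\]
The second is a universal constant. Let $W$ be a standard Brownian motion and, for $t>0$, let $\Theta\sim N(0,1/t)$ be independent of $W$. Define
\[
V(t,l)=\sup_{\tau\ge0}\E\left[(\Theta-l)(1-e^{-\tau})\right],
\qquad
\psi(t)=\inf\{l: V(t,l)=0\},
\]
where $\tau$ ranges over stopping times of the process $r\mapsto\Theta r+W_r$. Then $\psi(t)$ is the Gittins index of a Brownian arm. It is finite \citep{chang1987,yao2006}, and $V(t,l)>0$ exactly when $l<\psi(t)$. Set
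\[
Z=\sup_{t>0}\left(\frac{W_t}{t}-\psi(t)\right)^+,
\qquad
\kappa=\E|Z-Z'|,
\]
where $Z'$ is an independent copy of $Z$.

The following heuristic explains the rates. Within its effective horizon of $1/(1-\gamma)$ periods, the agent cannot separate means that differ by less than about $\sqrt{1-\gamma}$. Such near-ties account for most wrong choices. A larger gap $\Delta$ that is still small is misjudged with probability of order $(1-\gamma)/\Delta^2$, at a cost of $\Delta$. Every dyadic range of these gaps therefore contributes equally to the loss, which produces a logarithm.

\begin{thm}\label{thm: bayes}
The constant $\kappa$ is positive and finite. As $\gamma\to1$,
\begin{align}
\Prob\Big(\theta_I<\max_i\theta_i\Big)
&=\left(\kappa\int_0^1\sqrt{u(1-u)}\,\rho(u)\,du+o(1)\right)\sqrt{1-\gamma},\label{eq: main probability}\\
\E\Big[\max_i\theta_i-\theta_I\Big]
&=\left(2\int_0^1u(1-u)\,\rho(u)\,du+o(1)\right)(1-\gamma)\log\frac1{1-\gamma}.\label{eq: main loss}
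\end{align}
\end{thm}

At fixed means the mechanism is different. The order of the probability is already attained by the event that the best arm begins with an unbroken run of failures.

\begin{thm}\label{thm: fixed}
Fix $1>\theta_1>\theta_2\ge\cdots\ge\theta_K>0$ and let $\alpha=\log(1-\theta_1)/\log(1-\theta_2)$. There are constants $c,C>0$, depending on $\theta$ and the priors, such that for all $\gamma$ close enough to $1$,
\[
c\left[(1-\gamma)\log\frac1{1-\gamma}\right]^{\alpha}
\le\Prob_\theta(I\ne1)\le
C\left[(1-\gamma)\log\frac1{1-\gamma}\right]^{\alpha}.
\]
\end{thm}

\begin{remark}
For two arms with uniform priors, $\rho\equiv1$. The constants in \eqref{eq: main probability} and \eqref{eq: main loss} are then $\kappa\pi/8$ and $1/3$.
\end{remark}

\begin{remark}
To bring the prior probability of a wrong final choice down to a small level $p$, the effective horizon must be of order $p^{-2}$. At fixed means a horizon of order $p^{-1/\alpha}\log(1/p)$ is necessary and sufficient, and $\alpha>1$.
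\end{remark}

\section{Analysis}

\subsection{Technical Preliminaries}
\paragraph{Notation.} Put
\[
\eps=1-\gamma,\qquad H=1/\eps,\qquad L=\log H,\qquad v(u)=u(1-u).
\]
Throughout, $\eps$ is small and limits are taken as $\eps\to0$. Positive constants $c,C$ may change from line to line. They depend only on $K$ and the priors unless stated otherwise. When discussing one arm we drop its subscript, write $S_n$ for the number of successes in its first $n$ plays, and set $x_n=S_n/n$. The standard normal density is $\phi$.

\paragraph{Bernoulli deviations.} Let $d(x,u)$ be the Kullback--Leibler divergence between Bernoulli distributions with means $x$ and $u$. It is convex in $u$, with $\partial_ud(x,u)=(u-x)/v(u)$ and $d(x,u)\ge2(u-x)^2$. For $x\le u\le\theta$ we have $d(x,\theta)\ge d(x,u)+d(u,\theta)$. The maximal form of Chernoff's bound states that
\begin{equation}\label{eq: chernoff}
\Prob_\theta\big(x_n\le\theta\text{ and }d(x_n,\theta)\ge r\text{ for some }n\ge N\big)\le e^{-Nr},
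\end{equation}
and the same holds for upward deviations. Let $\sigma$ be the first $k$ with $\sum_{j\le k}(X_j-\lambda)\le-a$, where $a>0$ and $\lambda\in[0,1]$. Wald's identity, and Ville's inequality with Hoeffding's lemma, give
\begin{equation}\label{eq: wald}
(\lambda-u)\E_u\sigma\le a+1\quad(u<\lambda),
\qquad
\Prob_u(\sigma<\infty)\le e^{-8a(u-\lambda)}\quad(u>\lambda).
\end{equation}

\paragraph{Comparing the index with a tax.} By \eqref{eq: index}, $G_n\le\lambda$ exactly when no rule makes a profit after paying a tax $\lambda$ per play, that is, when $\int(u-\lambda)U_\tau\,d\Pi_n\le0$ for all $\tau$. Let $w_{n,x}(u)=e^{-nd(x,u)}$, with $w_{0,x}\equiv1$. The density of $\Pi_n$ is proportional to $fw_{n,x_n}$. For $x\le x_n$, the ratio $w_{n,x}/w_{n,x_n}$ is nonincreasing in $u$, so replacing $x_n$ by $x$ keeps the profit nonpositive. Since $f$ is bounded above and away from zero, $G_n\le\lambda$ implies
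\begin{equation}\label{eq: no profit}
\int(u-\lambda)^+U_\tau w_{n,x}\,du\le C\int(\lambda-u)^+U_\tau w_{n,x}\,du
\qquad\text{for all rules }\tau\text{ and all }x\le x_n.
\end{equation}
In the other direction, let $Q_n(\lambda)=\int(u-\lambda)^+\,d\Pi_n$. Since $1\le U_\tau\le H$, we have a perfect-information bound of the kind used in \citep{russo2019}:
\begin{equation}\label{eq: perfect information}
HQ_n(\lambda)\le\int(\lambda-u)^+\,d\Pi_n\quad\Longrightarrow\quad G_n\le\lambda.
\end{equation}
The next lemma refines this by accounting for the time needed to learn.

\begin{lemma}\label{lem: change of measure}
For every rule and all $u,u'\in(0,1)$, $\;U_\tau(u)\le U_\tau(u')\big(1+\sqrt{Hd(u',u)}\big)^2$.
\end{lemma}
\begin{proof}
Let $\zeta\ge1$ be independent of the rewards, with $\Prob(\zeta>k)=\gamma^k$. Then $\E_u[\tau\wedge\zeta]=U_\tau(u)$ and $\Prob_u(\zeta\le\tau)=\eps U_\tau(u)$. The event $\{\zeta\le\tau\}$ is determined by $\zeta$ and the first $\tau\wedge\zeta$ rewards. The chain rule and the data processing inequality, as in \citep{garivier2019}, give
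\[
d(u',u)\,U_\tau(u')\ge d\big(\eps U_\tau(u'),\eps U_\tau(u)\big)\ge\eps\left(\sqrt{U_\tau(u)}-\sqrt{U_\tau(u')}\right)^2.
\]
The last step uses $d(p,q)\ge(\sqrt p-\sqrt q)^2$.
\end{proof}

\paragraph{An open-ended test.} Define
\[
g(\Delta)=\frac{1}{\Delta+\sqrt\eps},\qquad
\chi(\Delta)=g(\Delta)\log\log\frac{16}{\Delta+\sqrt\eps}\qquad(0<\Delta\le1),
\]
and let both functions vanish for $\Delta\le0$. Note that $\int_0^1g\le L$ and $\chi\le Cg\log L$. The following lemma uses an iterated-logarithm test \citep{farrell1964}, a device also used to bound an index in \citep{lattimore2016}. It is proved in Appendix~\ref{app: test}.

\begin{lemma}\label{lem: test}
For each $\lambda\in(0,1)$ there is a rule with $U_\tau(u)\ge H/2$ for $u\ge\lambda$ and $(\lambda-u)U_\tau(u)\le C\chi(\lambda-u)$ for $u<\lambda$.
\end{lemma}

\subsection{Reduction to a Single Arm}
Draw each arm's infinite reward sequence in advance, so that its whole index path is defined whether or not it is played. The posterior density is at most $C$ times a Beta$(S_n+1,n-S_n+1)$ density, so $\int(u-x_n)^2\,d\Pi_n\le C/n$. Taking $\tau=1$ in \eqref{eq: index}, and using \eqref{eq: perfect information}, gives
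\begin{equation}\label{eq: crude}
x_n-C/\sqrt n\le G_n\le x_n+CH/\sqrt n.
\end{equation}
Thus, for fixed $\gamma$, $G_n\to\theta$ almost surely under every $\Prob_\theta$. Define the arm's lowest index and its \emph{shortfall} by
\[
M=\inf_{n\ge0}G_n,\qquad Y=\theta-M\ge0.
\]
If $M_i<M_j$, then the index of arm $i$ falls below $M_j$ after finitely many of its plays, and arm $i$ is never played again. This gives an observation of \citet{brezzi2000}:
\begin{equation}\label{eq: reduction}
M_I=\max_iM_i.
\end{equation}
The pairs $(\theta_i,M_i)$ are independent across arms, so it remains to understand one of them.

\subsection{Upper Bound on the Shortfall}
We first show that a low index requires a large deviation of the sample mean. Given $0<y\le\theta<1$, define
\[
u_0=\theta-\frac y2,\qquad
A_n=n\,d(x_n\wedge u_0,u_0),\qquad
r_n=\frac{\eps}{v(\theta)y^2}\min\left\{1,(ny^2)^{1/6}\right\},
\]
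with $A_0=0$ and $r_0=r_1$. The factor $(ny^2)^{1/6}$ will let us sum over time scales without losing a logarithm.

\begin{lemma}\label{lem: low index}
If $G_n\le\theta-y$, then $e^{-A_n}/(1+A_n)\le Cr_n$.
\end{lemma}
\begin{proof}
Suppose $n\ge1$. Write $\lambda=\theta-y$, $x=x_n\wedge u_0$, $w=w_{n,x}$ and $A=A_n$. Since $w(u)\le e^{-2n(u-x)^2}$ and $u_0-x\le\sqrt{A/(2n)}$,
\begin{equation}\label{eq: weights upper}
\int w\,du\le\frac{C}{\sqrt n},\qquad
\int(\lambda-u)^+w\,du\le\frac{C\sqrt{1+A}}{n}.
\end{equation}
Let $\ell=v(u_0)/(2\sqrt{n(1+A)})$. On $[u_0,u_0+\ell]$ we have $v\ge v(u_0)/2$. Over this interval $nd(x,\cdot)$ therefore increases by at most $2n\ell(\sqrt{A/(2n)}+\ell)/v(u_0)\le1$. As $v(u_0)\ge v(\theta)/2$,
\begin{equation}\label{eq: weights lower}
\int_{u_0}^1w\,du\ge\frac{c\,v(\theta)e^{-A}}{\sqrt{n(1+A)}}.
\end{equation}

If $ny^2\le1$, use a two-stage rule. First take $k=\lceil(n/y)^{2/3}\rceil$ rewards, and stop if their mean is below $\lambda-k^{-1/2}$. Otherwise continue until the sum of the subsequent values $X_j-\lambda$ is at most $-1/y$. By Hoeffding's inequality and \eqref{eq: wald}, at any $u\ge u_0$ the rule stops with probability at most $e^{-2}+e^{-4}$, so $U_\tau(u)\ge H/2$. At $u=\lambda-\Delta<\lambda$, the same bounds give
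\[
\Delta\,U_\tau(u)\le k\Delta+\frac2y\exp\left(-2\big[(\Delta\sqrt k-1)^+\big]^2\right).
\]
Combining \eqref{eq: no profit}, \eqref{eq: weights upper}, \eqref{eq: weights lower} and $w\le1$,
\[
\frac{Hy\,v(\theta)e^{-A}}{\sqrt{n(1+A)}}\le C\left(\frac{k\sqrt{1+A}}{n}+\frac1{y\sqrt k}\right).
\]
This is the claim, because $ky/\sqrt n$ and $\sqrt{n/k}$ are both at most $2(ny^2)^{1/6}$. If $ny^2>1$, omit the first stage. The right side becomes $C/(y\sqrt n)$, and the claim follows again. For $n=0$, the estimates \eqref{eq: weights upper} and \eqref{eq: weights lower} hold with $n$ replaced by $1$ and $A=0$, so the same proof applies.
\end{proof}

\begin{lemma}\label{lem: tail}
For $\theta\in(0,1)$, $y>0$ and $1\le N\le\infty$,
\[
\Prob_\theta\big(G_n\le\theta-y\text{ for some }n\le N\big)\le Cr_N^{4/5}.
\]
\end{lemma}
\begin{proof}
We may assume that $y\le\theta$ and that $r_N$ is below a small constant. Lemma~\ref{lem: low index} then excludes $n=0$. Let $N_j=(9/8)^j\le N$ with $j\ge0$, and suppose $G_n\le\theta-y$ for some $n\in[N_j,N_{j+1})$. Since $1+A\le9e^{A/9}$, Lemma~\ref{lem: low index} gives
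\[
A_n\ge B_j:=\tfrac9{10}\log(1/r_{N_j})-C>0.
\]
Hence $x_n<u_0$ and $d(x_n,\theta)\ge B_j/N_{j+1}+y^2/2$. By \eqref{eq: chernoff}, this block has probability at most $Cr_{N_j}^{4/5}e^{-N_jy^2/2}$. The numbers $r_{N_j}$ grow geometrically while $N_jy^2\le1$ and are constant afterwards. The sum over $N_j\le N$ is therefore at most $Cr_N^{4/5}$.
\end{proof}

Because $v^{-4/5}$ is integrable, averaging over the prior gives $\Prob(Y>y)\le C(\eps/y^2)^{4/5}$. Since $Y\le1$, it follows that for $R\ge1$,
\begin{equation}\label{eq: moments}
\E Y\le C\sqrt\eps,\qquad
\E(Y-R\sqrt\eps)^+\le CR^{-3/5}\sqrt\eps,\qquad
\E Y^2\le C\eps^{4/5}.
\end{equation}

\subsection{The Probability of Settling on an Inferior Arm}
This subsection finds the limit law of the shortfall and proves \eqref{eq: main probability}. At a state $(n,x)$, meaning $x_n=x$, let $\Theta_\eps=(\theta-x)/\sqrt{\eps v(x)}$ with $\theta\sim\Pi_n$. Allowing immediate stopping, define
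\[
V_\eps(l)=\sup_{\tau\ge0}\E\left[(\Theta_\eps-l)(1-\gamma^\tau)\right].
\]
Then $V_\eps(l)>0$ exactly when $G_n>x+l\sqrt{\eps v(x)}$. The next lemma is proved in Appendix~\ref{app: values}.

\begin{lemma}\label{lem: values}
If $\eps n\to t\in(0,\infty)$ and $x$ converges to a point of $(0,1)$, then $V_\eps(l)\to V(t,l)$ for every $l$.
\end{lemma}

Convergence of values gives a lower bound on the index directly. For the other direction it is enough to show that a low index is reached eventually.

\begin{lemma}\label{lem: limit law}
Let $\overline Y=Y/\sqrt{\eps v(\theta)}$. At every continuity point $y>0$ of the law of $Z$,
\[
\int_0^1\big|\Prob_\theta(\overline Y>y)-\Prob(Z>y)\big|\,d\theta\to0.
\]
\end{lemma}
\begin{proof}
Since $f$ is bounded away from zero, it suffices to prove
\begin{equation}\label{eq: two halves}
\limsup\Prob_\theta(\overline Y>y)\le\Prob(Z\ge y)\ \text{ for each }\theta\in(0,1),
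\qquad
\liminf\Prob(\overline Y>y)\ge\Prob(Z>y).
\end{equation}

For the first inequality, fix $\theta$ and consider the event that $G_n<\theta-y\sqrt{\eps v(\theta)}$ for some $n$. By Lemma~\ref{lem: tail}, times $n\le t_0H$ contribute at most $C_{\theta,y}\,t_0^{2/15}$. By \eqref{eq: crude} and \eqref{eq: chernoff}, times $n\ge t_1H$ contribute at most $e^{-t_1y^2v(\theta)/2}$ once $t_1$ is large. For the remaining times, use Donsker's theorem and the Skorokhod representation. Along any sequence $\eps\to0$ we may assume that, almost surely,
\[
\frac{\theta-x_{\lfloor tH\rfloor}}{\sqrt{\eps v(\theta)}}\to\frac{W_t}t\qquad\text{uniformly on }[t_0,t_1].
\]
Suppose the event occurs with $\eps n\in[t_0,t_1]$ for infinitely many $\eps$, and pass to a subsequence with $\eps n\to t$. Lemma~\ref{lem: values} gives $\liminf(G_n-x_n)/\sqrt{\eps v(\theta)}\ge\psi(t)$, so $Z\ge W_t/t-\psi(t)\ge y$. Letting $t_0\to0$ and $t_1\to\infty$ proves the first inequality.

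For the second, fix $t,\eta>0$. Let $n=\lfloor tH\rfloor$ and $\lambda=x_n+(\psi(t)+\eta)\sqrt{\eps v(x_n)}$. Under the tax $\lambda$, it is optimal to stop at $\tau=\inf\{k\ge0:G_{n+k}\le\lambda\}$, the first time the optimal continuation value is zero. This stopping time therefore has nonnegative profit. Using it under the lower tax corresponding to $l=\psi(t)$ gives
\[
V_\eps(\psi(t))\ge\eta\,\Prob(\tau=\infty\mid x_n)\ge\eta\,\Prob(M>\lambda\mid x_n).
\]
Since $x_n\to\theta$ almost surely, the left side tends to $V(t,\psi(t))=0$. So, with probability tending to one,
\[
\overline Y\ge\frac{\theta-x_{\lfloor tH\rfloor}}{\sqrt{\eps v(\theta)}}-\psi(t)-2\eta.
\]
Apply this at each $t$ in a finite set $\mathcal T$. The central limit theorem yields
\[
\liminf\Prob(\overline Y>y)\ge\Prob\Big(\max_{t\in\mathcal T}\big(W_t/t-\psi(t)\big)>y+2\eta\Big).
\]
Let $\eta\to0$, and let $\mathcal T$ increase to a countable set for which the points $(t,\psi(t))$ are dense in the graph of $\psi$. By continuity of $W$, the right side increases to $\Prob(Z>y)$.
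\end{proof}

\begin{proof}[Proof of \eqref{eq: main probability}]
Lemmas~\ref{lem: tail} and~\ref{lem: limit law}, applied on $\theta\in[1/4,3/4]$, give $\Prob(Z>y)\le Cy^{-8/5}$. Hence $\kappa<\infty$. Since $Z\ge W_1-\psi(1)$ is unbounded, it is not constant, and $\kappa>0$.

The probability that two other means lie in $[M_i,\theta_i]$ for some arm $i$ is at most $C\sum_i\E Y_i^2=o(\sqrt\eps)$. Outside this event, let $i$ be the best arm and $j$ the second best. By \eqref{eq: reduction}, $I\ne i$ if $Y_i-Y_j>\theta_i-\theta_j$, and $I=i$ if $Y_i-Y_j<\theta_i-\theta_j$.

Gaps larger than $R\sqrt\eps$ contribute at most $C\sum_i\E(Y_i-R\sqrt\eps)^+\le CR^{-3/5}\sqrt\eps$, because $\theta_j$ has a bounded density and is independent of $(\theta_i,Y_i)$. For smaller gaps, substitute $\theta_j=u$ and $\theta_i=u+q\sqrt\eps$, setting $f_i=0$ above $1$. The ordered pair $(i,j)$ contributes
\[
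\sqrt\eps\int_0^R\!\!\int_0^1f_i(u+q\sqrt\eps)f_j(u)\prod_{k\ne i,j}F_k(u)\;
\Prob_\theta\big(Y_i-Y_j>q\sqrt\eps\big)\,du\,dq
\]
to the lower bound, and the same expression with a weak inequality to the upper bound. By Lemma~\ref{lem: limit law}, the conditional laws of $\overline Y_i$ and $\overline Y_j$ converge weakly to that of $Z$, in Lebesgue measure with respect to $(u,q)$. The two variables are conditionally independent. Both versions of the probability therefore converge in measure to $\Prob(\sqrt{v(u)}(Z-Z')>q)$. Apply bounded convergence, let $R\to\infty$, and sum over ordered pairs using $\E(Z-Z')^+=\kappa/2$.
\end{proof}

\subsection{Matching Upper and Lower Bounds on the Index}
The constant in \eqref{eq: main loss} depends on the posterior tail at the moment an arm is abandoned. Finding that tail within a factor $1+o(1)$ requires a precise estimate of the index.

Let $\omega=e^{\sqrt L}$, which grows faster than every power of $L$. Call a state $(n,x)$ \emph{moderate} if
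\[
\omega/2\le n\le H/\omega\qquad\text{and}\qquad 1/(2L)\le x\le1-1/(2L).
\]
At such a state define $s$ and $b>0$ by
\[
s=\sqrt{v(x)/n},\qquad \phi(b)/b=2\eps n.
\]
Then $v(x)\ge1/(4L)$ and $\sqrt L\le b^2\le2L$. We write a possible mean as $u=x+s\xi$. All $o(1)$ terms in this subsection are uniform over moderate states. The following normal approximation is proved in Appendix~\ref{app: normal}.

\begin{lemma}\label{lem: normal}
At a moderate state, the posterior density of $\xi$ is $(1+o(1))\phi(\xi)$ on $|\xi|\le L$, and $\Pi_n(|\xi|>L)\le e^{-L^2/4}$. For $u,u'$ in this window, $v(u)=(1+o(1))v(x)$ and $nd(u',u)=(1+o(1))(\xi-\xi')^2/2$. If $z=b+\beta/b$ with $\beta$ bounded, then
\begin{equation}\label{eq: Q}
Q_n(x+sz)=\big(e^{-\beta}+o(1)\big)\frac{2\eps v(x)}{sb}.
\end{equation}
\end{lemma}

The Brownian counterpart of the next lemma is the expansion of \citet{chang1987}. The lower bound uses the explore-then-commit construction of \citep{russo2019}, with a sequential test added that can end exploration early. The early exit is what makes the constant exact.

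\begin{lemma}\label{lem: sharp index}
At a moderate state, $G_n=x+s\big(b+o(1/b)\big)$.
\end{lemma}
\begin{proof}
Fix $\delta>0$ and write $v=v(x)$.

\emph{Upper bound.} Let $z=b+\delta/b$ and $\lambda=x+sz$. Take any rule, and let $U_*\ge1$ be the infimum of $U_\tau$ over $|\xi|\le\sqrt b$. This set has posterior probability $1-o(1)$, so
\[
\int(\lambda-u)^+U_\tau\,d\Pi_n\ge(1-o(1))\,U_*sb.
\]
For $z\le\xi\le L$, Lemmas~\ref{lem: change of measure} and~\ref{lem: normal} give $U_\tau(u)\le(1+o(1))U_*H\xi^2/(2n)$, since $H/n\to\infty$ and $\sqrt b=o(\xi)$. Also $\int_z^\infty(\xi-z)\xi^2\phi(\xi)\,d\xi\sim\phi(z)$, and $\phi(z)\le e^{-\delta}\phi(b)=2e^{-\delta}\eps nb$. Therefore
\[
\int(u-\lambda)^+U_\tau\,d\Pi_n
\le(1+o(1))\,U_*\frac{Hs}{2n}\phi(z)+He^{-L^2/4}
\le\big(e^{-\delta}+o(1)\big)U_*sb.
\]
The error terms do not depend on the rule. So no rule is profitable, and $G_n\le\lambda$.

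\emph{Lower bound.} Now let $z=b-\delta/b$, $D=sz$ and $\lambda=x+D$. Put $a=\delta v/D$ and $m=\lceil nL^5\rceil$. Note that $D/v\to0$, so $a\to\infty$. Let $\sigma$ be the first $k$ with
\[
\sum_{j\le k}\big(X_j-\lambda+D/2\big)\le-a.
\]
The rule stops at $\sigma$ if $\sigma\le m$. Otherwise it stops at $m$ if the mean of the $m$ rewards is below $\lambda-s/L$, and it commits to playing forever if not. By Hoeffding's inequality, this mean deviates from $u$ by $s/L$ in a given direction with probability at most $e^{-2ms^2/L^2}\le e^{-L^2/2}$.

Consider first $u\ge\lambda$. For $r>0$ we have $\log\E_ue^{-r(X_1-\lambda)}\le v(\lambda)(e^r-1-r)$, and this is at most $rD/2$ for some $r=(1-o(1))D/v$. Ville's inequality gives $\Prob_u(\sigma<\infty)\le e^{-ra}=e^{-\delta}+o(1)$. By \eqref{eq: Q},
\begin{equation}\label{eq: gain}
\int(u-\lambda)^+U_\tau\,d\Pi_n\ge\big(1-e^{-\delta}-o(1)\big)HQ_n(\lambda)=\big(e^\delta-1-o(1)\big)\frac{2v}{D}.
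\end{equation}

For $u=\lambda-\Delta<\lambda$, we have $U_\tau(u)\le\E_u[\sigma\wedge m]+H\Prob_u(\text{commit})$. Splitting at $\Delta=2s/L$, the posterior expected loss from committing is at most
\[
He^{-L^2/2}+\frac{CHs\,\phi(z)}{L^2}=o(v/D),
\]
because $Hs\phi(z)=O(b^2v/D)$ and $b^2\le2L$. For the loss from exploring, \eqref{eq: wald} gives
\[
\Delta\,\E_u\sigma\le(a+1)\frac{\Delta}{\Delta-D/2}\qquad(\Delta>D/2).
\]
This is at most $(2+o(1))a$ when $\xi\le\sqrt b$. It is at most $3(a+1)$ when $\sqrt b<\xi\le z/4$, a set of posterior probability $o(1)$. On $z/4<\xi<z$ the exploration loss is at most $Dm\le4L^6v/D$, and this set has probability at most $2e^{-z^2/32}=o(L^{-6})$. Altogether,
\[
\int(\lambda-u)^+U_\tau\,d\Pi_n\le\big(\delta+o(1)\big)\frac{2v}{D}.
\]
Since $e^\delta-1>\delta$, comparison with \eqref{eq: gain} shows that $G_n>\lambda$. As $\delta$ was arbitrary, the lemma follows.
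\end{proof}

\subsection{The Long-Run Loss}
We first compute the loss from abandoning one arm at a fixed level $\lambda$. Let $T$ be either the first $n$ with $G_n\le\lambda$ or the first $n$ with $G_n<\lambda$. The next lemma holds for both choices. Define
\[
\mathcal L(\lambda)=\E\left[(\theta-\lambda)^+\ind(T<\infty)\right].
\]
The idea is that, at abandonment, the posterior expectation of $(\theta-\lambda)^+$ is nearly a fixed multiple of the posterior expectation of $g(\lambda-\theta)$. The latter is easy to average over the prior.

\begin{lemma}\label{lem: one arm loss}
For all $\lambda\in(0,1)$, $\mathcal L(\lambda)\le C\eps L\log L$. Uniformly over $\lambda\in[1/L,1-1/L]$,
\[
\mathcal L(\lambda)=\big(v(\lambda)f(\lambda)+o(1)\big)\,\eps L.
\]
\end{lemma}
\begin{proof}
Write $Q_n=Q_n(\lambda)$ and $J_n=\int g(\lambda-u)\,d\Pi_n$. For any event $B\subseteq\{T<\infty\}$ determined by the first $T$ rewards, the tower property gives
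\begin{equation}\label{eq: tower}
\E[Q_T\ind_B]=\E[(\theta-\lambda)^+\ind_B],\qquad
\E[J_T\ind_B]=\E[g(\lambda-\theta)\ind_B].
\end{equation}
At time $T$ the rule of Lemma~\ref{lem: test} is not profitable, so
\begin{equation}\label{eq: rough ratio}
Q_T\le C\eps J_T\log L.
\end{equation}
Since $\E g(\lambda-\theta)\le CL$, the first claim follows.

Now let $\lambda\in[1/L,1-1/L]$ and set
\[
B=\left\{\omega\le T\le H/\omega,\ |x_T-\lambda|\le\omega^{-1/4}\right\}.
\]
On $B$, the states at times $T-1$ and $T$ are moderate, and $G_T\le\lambda\le G_{T-1}$. Between these times $x$ and $b$ change by $O(1/T)$, and $s$ changes by a factor $1+O(L/T)$. Thus $x+sb$ changes by $o(s/b)$. Lemma~\ref{lem: sharp index} gives $\lambda=x_T+sz$ with $z=b+o(1/b)$, and \eqref{eq: Q} gives $Q_T=(2+o(1))\eps v(\lambda)/(sb)$.

To evaluate $J_T$ on $B$, note that $\sqrt\eps=o(s)$. On $\xi\le z/2$ the function $sz\,g(\lambda-u)$ is at most $2$, and it tends to $1$ uniformly on $|\xi|\le\sqrt b$. This region contributes $(1+o(1))/(sb)$. The region $z/2<\xi<z$ contributes at most $2L\phi(z/2)/s=o(1/(sb))$. Hence
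\begin{equation}\label{eq: sharp ratio}
Q_T=(2+o(1))\,\eps v(\lambda)J_T\qquad\text{on }B.
\end{equation}

Next we show that
\begin{equation}\label{eq: irregular}
\E\left[g(\lambda-\theta)\ind_{B^c}\right]=O(\sqrt L).
\end{equation}
Let $\Delta=\lambda-\theta$. Values $\Delta\notin[\omega\sqrt\eps,1/\omega]$ contribute $O(\log\omega)=O(\sqrt L)$. It suffices to prove $\Prob_\theta(B^c)\le1/L$ for $\Delta$ inside this interval. Each of the following three events has $\Prob_\theta$-probability $o(1/L)$.
\begin{itemize}
\item The event $T<\omega$. At the mean $\theta'=\lambda+1/\omega$, Lemma~\ref{lem: tail} bounds its probability by $C(\eps\omega^2L)^{4/5}$. The laws of the first $\lfloor\omega\rfloor$ rewards under $\theta$ and $\theta'$ differ in total variation by at most $\sqrt{\omega d(\theta,\theta')/2}\le C\sqrt{L/\omega}$.
\item The event that $|x_n-\theta|>\omega^{-1/3}$ for some $n\ge\omega$. This follows from \eqref{eq: chernoff}.
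\item The event $x_N>\theta+\Delta/2$, where $N=\lfloor H/\omega\rfloor$. Its probability is at most $e^{-N\Delta^2/2}\le e^{-\omega/4}$.
\end{itemize}
If none of them occurs, Lemma~\ref{lem: sharp index} gives $G_N\le\theta+\Delta/2+\sqrt{L/N}<\lambda$. Then $\omega\le T\le N$ and $B$ holds. This proves \eqref{eq: irregular}.

Finally, splitting the integral at $\Delta=1/L$ and using the uniform continuity of $f$ gives $\E g(\lambda-\theta)=(f(\lambda)+o(1))L/2$. Equations \eqref{eq: tower}--\eqref{eq: irregular} now yield
\[
\mathcal L(\lambda)=(2+o(1))\,\eps v(\lambda)\left(\E g(\lambda-\theta)-O(\sqrt L)\right)+O\big(\eps\sqrt L\log L\big),
\]
which is the second claim.
\end{proof}

\begin{proof}[Proof of \eqref{eq: main loss}]
Let $\Lambda_i=\max_{j\ne i}M_j$ and $\theta_{-i}=\max_{j\ne i}\theta_j$. This pair is independent of arm $i$, and $0\le\theta_{-i}-\Lambda_i\le\sum_{j\ne i}Y_j$. If $i$ is the best arm and $I\ne i$, then \eqref{eq: reduction} gives $M_i\le\Lambda_i=M_I\le\theta_I$. Conversely, $M_i<\Lambda_i$ forces $I\ne i$. Therefore
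\begin{equation}\label{eq: sandwich}
\sum_i(\theta_i-\theta_{-i})^+\ind(M_i<\Lambda_i)
\le\max_i\theta_i-\theta_I
\le\sum_i(\theta_i-\Lambda_i)^+\ind(M_i\le\Lambda_i).
\end{equation}
The infimum $M_i$ is attained whenever $M_i<\theta_i$, since the index converges to $\theta_i$. So the right side has expectation $\sum_i\E\mathcal L_i(\Lambda_i)$, with the first choice of $T$.

Replacing $\theta_{-i}$ by $\Lambda_i$ on the left gives the same expression with the second choice of $T$. To bound the effect of this replacement, note that for all $y>0$,
\[
\Prob(M_i<\lambda<\theta_i)\le Cy+\mathcal L_i(\lambda)/y.
\]
Optimizing over $y$ bounds this by $C\sqrt{\eps L\log L}$, uniformly in $\lambda$. By independence and \eqref{eq: moments}, the replacement changes the expectation by at most $C\eps\sqrt{L\log L}=o(\eps L)$.

By \eqref{eq: moments}, $\Lambda_i\to\theta_{-i}$ in probability and $\Prob(\Lambda_i\notin[1/L,1-1/L])\le C/L$. For either choice of $T$, Lemma~\ref{lem: one arm loss} then gives
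\[
\frac1{\eps L}\sum_i\E\mathcal L_i(\Lambda_i)\to\sum_i\E\left[v(\theta_{-i})f_i(\theta_{-i})\right]=2\int_0^1v(u)\rho(u)\,du.
\]
This completes the proof of Theorem~\ref{thm: bayes}.
\end{proof}

\subsection{Upper and Lower Bounds at Fixed Means}
In this subsection constants may also depend on $\theta$, and quantities without an arm subscript refer to arm $1$.

\begin{proof}[Proof of Theorem~\ref{thm: fixed}]
\emph{Lower bound.} Let $\lambda=\theta_2-1/L$, and let $n$ be the least integer with $(1-\lambda)^n\le c_0\eps L$, where $c_0$ is a small constant. Then $n\sim L/|\log(1-\theta_2)|$. After $n$ straight failures the posterior density is at most $C(n+1)(1-u)^n$, so
\[
HQ_n(\lambda)\le CH(1-\lambda)^n/n\le Cc_0,
\qquad
\int(\lambda-u)^+\,d\Pi_n\ge\theta_2/2.
\]
Here $C$ does not depend on $c_0$. For small $c_0$, \eqref{eq: perfect information} gives $M_1\le\lambda$. The run of failures has probability $(1-\theta_1)^n\ge c(\eps L)^{\alpha+O(1/L)}\ge c(\eps L)^\alpha$. Independently, Lemma~\ref{lem: tail} shows that $M_2>\lambda$ with probability tending to one. When both events occur, $I\ne1$ by \eqref{eq: reduction}.

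\emph{Upper bound.} Now let $\lambda=\theta_2$. If $I\ne1$, then $M_1\le M_I\le\lambda<\theta_1$, so $G_n\le\lambda$ for some $n$. Apply Lemma~\ref{lem: low index} with $\theta=\theta_1$ and $y=\theta_1-\theta_2$. It gives $A_n\ge L/2$, so $n\ge cL$ and $x_n<(\theta_1+\theta_2)/2$. By \eqref{eq: chernoff}, times $n>C_1L$ contribute at most $\eps^\alpha$ for a large constant $C_1$.

We claim that every state with $cL\le n\le C_1L$ and $G_n\le\lambda$ satisfies
\begin{equation}\label{eq: fixed claim}
w(\lambda)\le C\eps L\,(S_n+1)^3,\qquad\text{where }w=w_{n,x_n\wedge\lambda}.
\end{equation}
On $[\lambda,\lambda+1/n]$ we have $w\ge c\,w(\lambda)$. So \eqref{eq: no profit} and Lemma~\ref{lem: test} give
\[
w(\lambda)\le C\eps n^2\int\chi(\lambda-u)w(u)\,du.
\]
The integral is always at most $CL^2$. This proves \eqref{eq: fixed claim} when $x_n\ge\lambda/2$, since then $S_n\ge cL$. Suppose instead that $x_n<\lambda/2$. On $[3\lambda/4,\lambda]$ we have $w\le e^{-cn}$, so this interval contributes $o(1/n)$. On $[0,3\lambda/4]$ we have $\chi(\lambda-u)\le C$. Moreover $d(x_n,u)\ge(u-x_n)^2/(2u)\ge u/8$ for $u\ge2x_n$, so $\int w\le(2S_n+8)/n$. This proves the claim.

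The right side of \eqref{eq: fixed claim} is below one, so $x_n<\lambda$ at all these states. The function $h(x)=d(x,\theta_1)-\alpha d(x,\lambda)$ satisfies $h(0)=0$, $h(\lambda)>0$ and $h''(x)=(1-\alpha)/v(x)<0$. Hence $h(x)\ge cx$ on $[0,\lambda]$, and
\begin{equation}\label{eq: state bound}
e^{-nd(x_n,\theta_1)}\le w(\lambda)^\alpha e^{-cS_n}\le C(\eps L)^\alpha(S_n+1)^{3\alpha}e^{-cS_n}.
\end{equation}
Among these states with exactly $k$ successes, if there are any, let $n_k$ be the smallest value of $n$. Visiting any of them implies $S_{n_k}\le k$. By Chernoff's bound and \eqref{eq: state bound}, this has probability at most $C(\eps L)^\alpha(k+1)^{3\alpha}e^{-ck}$. Summing over $k\ge0$ finishes the proof.
\end{proof}

\section{Limitations and Open Problems}
The constant $\kappa$ is defined through the Brownian index, and I do not have a closed form for it. Theorem~\ref{thm: fixed} gives the order of the probability but no leading constant. All three results hold with the number of arms and the priors fixed, and the proof of \eqref{eq: main loss} allows slow convergence.

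Independence across arms is used in an essential way, through the index theorem and \eqref{eq: reduction}. It is natural to conjecture that Theorem~\ref{thm: bayes} extends to every continuous positive joint prior density, with $\rho$ replaced by the corresponding density of near-ties. A proof would have to rule out excess experimentation by an optimal policy that is not given by an index. Other open directions are priors that vanish or blow up near the largest possible mean, and regimes in which the number of arms grows with the effective horizon.

\appendix

\section{Omitted Technical Details}

\subsection{Proof of Lemma \ref{lem: test}}\label{app: test}
At times $k_j=4^j$, $j\ge1$, stop if the mean of the first $k_j$ rewards is below $\lambda-\sqrt{\log(2j)/k_j}$. For $u\ge\lambda$, Hoeffding's inequality bounds the probability of ever stopping by $\sum_j(2j)^{-2}<1/2$. Hence $U_\tau(u)\ge H/2$.

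For $u=\lambda-\Delta<\lambda$, let $j_0$ be the first $j$ with $\sqrt{\log(2j)/k_j}\le\Delta/2$. Then $k_{j_0}\le C\Delta^{-2}\log\log(16/\Delta)$, and $\Prob_u(\tau>k_j)\le e^{-k_j\Delta^2/2}$ for $j\ge j_0$. Therefore
\[
U_\tau(u)\le\E_u\tau\le k_{j_0}+\sum_{j\ge j_0}4k_je^{-k_j\Delta^2/2}\le\frac{C\log\log(16/\Delta)}{\Delta^2}.
\]
This gives the claim for $\Delta\ge\sqrt\eps$. For $\Delta<\sqrt\eps$, use $\Delta U_\tau(u)\le\Delta H\le\eps^{-1/2}\le C\chi(\Delta)$.

\subsection{Proof of Lemma \ref{lem: values}}\label{app: values}
By Taylor expansion of $d$ and continuity of $f$, the density of $\Theta_\eps$ converges pointwise to the $N(0,1/t)$ density. The bound $d(x,u)\ge2(u-x)^2$ justifies convergence of the normalizing constants and shows that $\E\Theta_\eps^2$ stays bounded.

Fix $h>0$ and an integer $J$, and let $m=\lfloor hH\rfloor$. Round a stopping time up to the next point of $\{0,m,\ldots,Jm,\infty\}$. This changes $\gamma^\tau$ by at most $h+e^{-Jh}+o(1)$. Restricting to this grid therefore changes $V_\eps(l)$ by at most $C'(h+e^{-Jh})+o(1)$, where $C'$ does not depend on $h$ or $J$. The same holds for $V(t,l)$ and the grid $\{0,h,\ldots,Jh,\infty\}$. It suffices to show that the restricted values converge.

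By backward induction, an optimal restricted rule uses only the reward sums over the $J$ blocks. Add an independent uniform variable on $(-1/2,1/2)$ to each sum. This does not change the value, because the sums can be recovered by rounding. Center each perturbed sum at $mx$ and multiply by $\sqrt{\eps/v(x)}$. Given $\Theta_\eps=\vartheta$, the local limit theorem shows that the joint density of the results converges pointwise to that of $J$ independent $N(h\vartheta,h)$ variables. This is the conditional law of the increments of $r\mapsto\Theta r+W_r$ on the grid.

By Scheff\'e's lemma, the joint law of the parameter and the observations converges in total variation. The two restricted problems now have the same set of decision rules, and $\gamma^{jm}\to e^{-jh}$ for each $j\le J$. The payoffs are bounded in absolute value by $|\Theta_\eps-l|$, which is uniformly integrable. Expected payoffs thus converge uniformly over rules, and so do their suprema.

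\subsection{Proof of Lemma \ref{lem: normal}}\label{app: normal}
On $|\xi|\le L$ we have $|u-x|\le L/\sqrt n$, so $v(u)=v(x)(1+O(L^2/\sqrt n))$. Integrating $\partial_ud(u',u)=(u-u')/v(u)$ shows that, within this window,
\[
nd(u',u)=\frac{(\xi-\xi')^2}{2}\left(1+O(L^2/\sqrt n)\right).
\]
Since $n\ge\omega/2$, this gives $nd(x,u)=\xi^2/2+o(1)$ there. By convexity, $nd(x,u)\ge L|\xi|/3$ outside the window. Also $f(u)/f(x)$ is bounded, and it tends to one uniformly on the window. The statements about the posterior follow.

For \eqref{eq: Q}, use $\int_z^\infty(\xi-z)\phi(\xi)\,d\xi\sim\phi(z)/z^2$ and $\phi(z)=(e^{-\beta}+o(1))\,2\eps nb$. These give
\[
Q_n(x+sz)=\big(e^{-\beta}+o(1)\big)\frac{2\eps ns}{b}+O\big(e^{-L^2/4}\big).
\]
Finally, $ns=v(x)/s$, and the main term exceeds $\eps$, so the last error is negligible.

\end{document}
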